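# THE COST OF GUARANTEED ASCENT IN EM AND NESTED EM ALGORITHMS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The EM algorithm increases the likelihood without evaluating it, but needs of order $\kappa=1/(1-\rho)$ iterations to halve its error, where $\rho$ is the largest fraction of missing information. We determine how fast an algorithm can be if it sees the model only through exact E-steps and must, in every model, lower the likelihood with probability at most $\delta\le 1/9$. Near every regular mode, the number of E-steps necessary and sufficient to halve the error is $\min\{\kappa,\sqrt{\kappa\log(1/\delta)}\}$, up to absolute constants. Thus no deterministic algorithm of this kind improves on EM by more than a constant factor, while randomization gives a quadratic improvement. The faster algorithm extrapolates and then audits its move with E-steps at random points. For two nested augmentations whose conditional distributions identify the parameter, the same formula gives the optimal numbers of outer and inner steps simultaneously. In particular, when $\delta=0$ the nested EM algorithm is optimal up to a constant if its number of cycles is the cost ratio of the two steps. We also give a global acceleration theorem for a class of concave likelihoods, and a lower bound for Monte-Carlo E-steps in a normal model.

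*Key words and phrases:* Acceleration, bridge sampling, data augmentation, fraction of missing information, MCEM algorithm, monotone convergence, oracle complexity, randomized algorithms.

## 1. Introduction

The EM algorithm (Dempster, Laird and Rubin (1977)) never lowers the likelihood, whatever the model, and no likelihood need be computed to know this. The guarantee matters most in hierarchical models, where the likelihood is an intractable integral. In such models EM is often slow, and there have been two main responses.

The first is to extrapolate, by quasi-Newton, squaring or momentum methods (Jamshidian and Jennrich (1997), Varadhan and Roland (2008), Zhou, Alexander and Lange (2011)). If EM has rate $\rho$ and $\kappa=1/(1-\rho)$, momentum reduces the local time scale from $\kappa$ to $\sqrt\kappa$; see Wang (2026) for a recent treatment. Extrapolation can go downhill, however, and the usual safeguard is to evaluate the likelihood. The second response is to reduce the missing information (Meng and van Dyk (1997), Liu, Rubin and Wu (1998)), which keeps the guarantee. The nested EM algorithm of van Dyk (2000) does this by running $K$ cheap cycles for each expensive E-step. That paper proves that the algorithm is monotone and that its rate improves with $K$, suggests rules of thumb for $K$, and monitors the unavailable likelihood by bridge sampling.

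Behind this work is a basic question. How fast can an algorithm be if, like EM, it must guarantee ascent from E-steps alone? We answer it, up to absolute constants, for exact E-steps near a regular mode. Call an algorithm $\delta$-stable if in every model it lowers the likelihood with probability at most $\delta$. For $\delta\le1/9$, the best $\delta$-stable algorithm halves the error with a number of E-steps of order

$$
\min\left\{\kappa,\ \sqrt{\kappa\log(1/\delta)}\right\}. \tag{1.1}
$$

This holds at each regular mode of each model, and the lower bound applies even to an algorithm designed for that model. A deterministic stable algorithm needs at least $(\kappa-1)/6$ E-steps, while EM needs at most $\lceil\kappa\log2\rceil$. Within this class, then, a large gain requires a change of augmentation. Allowing a small probability of failure removes the barrier. For nested augmentations we show, under an identifiability condition, that (1.1) governs both kinds of step at once. This establishes the optimality of nested EM when $\delta=0$ and gives a rule for $K$.

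The reason for (1.1) can be seen on the segment joining the current point to the mode. Normalize the gain in loglikelihood along it to be one. An E-step at one end of a piece of relative length $h$ bounds the gain on that piece from below, with a shortfall of order $\kappa h^2$. With $m$ equal pieces the shortfalls total $\kappa/m$, so a proof of ascent needs $m$ of order $\kappa$. But one piece can conceal a loss of only $\kappa/m^2$. A move that is really downhill must therefore conceal losses in about $m^2/\kappa$ pieces, and suitable random inspections miss them all with probability about $\exp(-m^2/\kappa)$.

The closest earlier argument is that of Chewi, Bubeck and Salim (2023). They hide changes in a smooth function between gradient queries, and obtain a quadratic gap between deterministic and randomized search for a stationary point in one dimension. Their bounds, like those of Dragomir, Taylor, d'Aspremont and Bolte (2022) for Bregman methods, concern the search for a solution in a worst case. Ours concern the cost of vouching for a move in any given model. Chains of minorizations go back to the cyclic monotonicity of Rockafellar (1966), and a loss of order $1/m$ along a chain is familiar in thermodynamics (Nulton, Salamon, Andresen and Anmin (1985)). Our inspections borrow from spot-checking (Ergün et al. (2000)) and from the random choice of a refinement level (Rhee and Glynn (2015)). Separate counts for expensive and cheap steps are the theme of gradient sliding (Lan (2016), Kovalev et al. (2022)). Ascent with high probability is also the aim of Caffo, Jank and Jones (2005), who control the Monte-Carlo error in a single, unaccelerated EM step.

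Section 2 introduces the audited EM algorithm and proves (1.1). Section 3 treats nested augmentations and the choice of tuning parameters. Section 4 gives a global result that covers a hierarchical probit model, and shows in a normal model that the lower bound persists when the complete-data model is known and bridge sampling is allowed. Section 5 discusses the scope of the results.

## 2. The EM and Audited EM Algorithms

### 2.1. Review of EM and definition of stability

Let $\Theta\subset\mathbb R^p$ be open and convex. A *model* is a family of densities $p(Y_{\rm obs},z|\theta)$, positive on a common set of values of the latent variable $z$. Write $\ell(\theta)=\log p(Y_{\rm obs}|\theta)$ and $q_\theta=p(\cdot|Y_{\rm obs},\theta)$. We assume that $Q(\theta'|\theta)=\int\log p(Y_{\rm obs},z|\theta')\,dq_\theta$ is finite. With $D(\theta,\theta')={\rm KL}(q_\theta\|q_{\theta'})\ge0$,

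$$
Q(\theta'|\theta)-Q(\theta|\theta)=\ell(\theta')-\ell(\theta)-D(\theta,\theta'). \tag{2.1}
$$

An *E-step at $\theta$* supplies the left side of (2.1) as a function of $\theta'$. (The additive constant in $Q(\cdot|\theta)$ depends on the dominating measure and is discarded.) The EM mapping is $M(\theta)=\arg\max Q(\cdot|\theta)$.

An *algorithm* receives a starting value $\theta_0$, performs an E-step there, performs finitely many further E-steps at points chosen adaptively, and returns a point of $\Theta$. It may make discrete random choices and do unlimited computation, but it has no other access to the model. It is *$\delta$-stable* if, for every model and every $\theta_0$, the returned point has loglikelihood below $\ell(\theta_0)$ with probability at most $\delta$. If an operation in one of our algorithms is undefined in some model, the algorithm returns $\theta_0$. By (2.1), any fixed number of EM iterations is $0$-stable. Throughout,

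$$
0\le\delta\le1/9,\qquad \lambda=\log(1/\delta),\qquad N(\kappa)=\min\{\kappa,\sqrt{\kappa\lambda}\},
$$

with $\lambda=\infty$ when $\delta=0$.

Stability is required in all models, whereas speed is measured in a given one. We call a critical point $\theta^*$ of $\ell$ a *regular mode* if the following standard conditions hold.

1. The functions $\ell$ and $D$ are twice continuously differentiable near $\theta^*$ and $(\theta^*,\theta^*)$, and $I_{\rm obs}=-\nabla^2\ell(\theta^*)$ is positive definite.
2. The family $q_\theta$ is differentiable in quadratic mean at $\theta^*$, and its Fisher information $I_{\rm mis}$ equals the Hessian of $D(\theta^*,\cdot)$ at $\theta^*$.
3. The mapping $M$ is defined near $\theta^*$ and continuous at $\theta^*$, with $M(\theta^*)=\theta^*$.

Put $I_{\rm aug}=I_{\rm obs}+I_{\rm mis}$ and $\|x\|^2=x^\top I_{\rm obs}x$. Linearizing the first-order condition of the M-step shows that $M$ has derivative $I-I_{\rm aug}^{-1}I_{\rm obs}$ at $\theta^*$. This matrix is self-adjoint for $\|\cdot\|$ and has nonnegative eigenvalues, the largest being $\rho$. Hence $\kappa=1/(1-\rho)$ is the largest eigenvalue of $I_{\rm obs}^{-1}I_{\rm aug}$.

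An algorithm *halves the error with $m$ E-steps* if the following holds for every $\theta_0$ in some neighborhood of $\theta^*$. With probability at least $1/2$, it uses at most $m$ E-steps and returns a point $\theta$ with $\|\theta-\theta^*\|\le\|\theta_0-\theta^*\|/2$. The algorithms that we construct will do so with probability one.

### 2.2. The audited EM algorithm

We first describe a test of ascent that applies to any proposed move. For a function $F$ on an interval and a subinterval $J=[u,v]$, write $F(J)=F(v)-F(u)$. A *check of the claim $F(J)\ge y$ at resolution $r>0$* is an experiment that passes with probability at most

$$
\exp[-\{y-F(J)\}/r].
$$

If a lower bound on $F(J)$ is available, passing exactly when that bound is at least $y$ is a check at every resolution. We call this a *direct* check. Our main example is $F(s)=\ell(\theta(s))$, where $\theta(s)=\theta_0+s(\theta'-\theta_0)$. By (2.1), one E-step at $\theta(u)$ then gives a direct check for $[u,v]$.

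The audit of $F$ on an interval $J_0$ requires an integer $m$, a tolerance $w>0$ and a *forecast* $f$, which may be any function on $J_0$. Divide $J_0$ into $m$ equal *cells*. The $2^j$ intervals obtained by bisecting a cell $j$ times are its *nodes of depth $j$*, so the cell itself has depth zero. To *inspect* a node $J$ of depth $j$ is to check the claim

$$
F(J)\ge f(J)-4^{-j}w\quad\text{at resolution }4^{-j}w.
$$

**Audit.** For each cell, inspect the cell itself. Then draw $j\ge1$ with probability $2^{-j}$, and inspect a uniformly chosen node of depth $j$ in that cell. All choices and checks use independent randomness. The audit passes if all $2m$ inspections pass.

**Theorem 1.** (a) *For arbitrary $F$ and $f$, the audit is a check of the claim $F(J_0)\ge f(J_0)$ at resolution $13w$. If nodes deeper than $\bar\jmath$ are passed without inspection, it is a check of the claim $F(J_0)\ge f(J_0)-2^{1-\bar\jmath}mw$ at the same resolution.*

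(b) *Suppose that $F-f$ is nondecreasing, and that the checks are direct, with lower bounds falling short of $F(J)$ by at most $V|J|^2/2$. If $V|J_0|^2/(2m^2)\le w$, the audit always passes.*

**Proof.** The excess $e(J)=f(J)-F(J)$ is additive over adjacent intervals. Put $w_j=4^{-j}w$, and call a node of depth $j$ *bad* if $e(J)>2w_j$ and *good* otherwise. A bad node passes inspection with probability at most

$$
\exp\{1-e(J)/w_j\}\le\exp\{-e(J)/(2w_j)\}\le \exp(-1). \tag{2.2}
$$

Fix $\bar\jmath\ge0$ and a cell $C$. We claim that its two inspections both pass with probability at most

$$
\exp[-\{e(C)-2^{1-\bar\jmath}w\}/(13w)]. \tag{2.3}
$$

If $C$ is bad, this follows from (2.2). If $C$ is good, start from $C$ and repeatedly bisect any node whose depth is less than $\bar\jmath$ and whose halves are both good. This partitions $C$ into good nodes. Those of depth $\bar\jmath$ have total excess at most $2^{\bar\jmath}\cdot2w_{\bar\jmath}=2^{1-\bar\jmath}w$. Each of the others has a bad half, of depth $j\le\bar\jmath$ say, and has excess at most $2w_{j-1}=8w\,4^{-j}$. These bad halves are distinct, and a given node of depth $j$ is selected with probability $4^{-j}$. Hence

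$$
e(C)\le8w\beta+2^{1-\bar\jmath}w,
$$

where $\beta$ is the probability of selecting a bad node of depth at most $\bar\jmath$. By (2.2), the random inspection passes with probability at most $1-\{1-\exp(-1)\}\beta\le\exp(-8\beta/13)$, which gives (2.3). Multiplying over cells proves the second assertion in (a), and letting $\bar\jmath\to\infty$ proves the first.

For (b), the lower bound at a node of depth $j$ is at least $f(J)-4^{-j}V|J_0|^2/(2m^2)\ge f(J)-w_j$. ∎

For $\delta>0$, an iteration of the *audited EM algorithm* with budget $m$ has three steps. The first is a Chebyshev iteration of the fourth kind (e.g., Lottes (2023)).

**Proposal.** Set $\theta_{-1}=\theta_0$, compute

$$
(2k+3)\theta_{k+1}=(4k+2)\{2M(\theta_k)-\theta_k\}-(2k-1)\theta_{k-1},\qquad k=0,\ldots,m-1, \tag{2.4}
$$

and put $\theta'=\theta_m$.

**Forecast.** Perform E-steps at $\theta(i/m)$, $i=1,\ldots,m$. Let $f$ be continuous on $[0,1]$ and linear on each cell, with slope on the $i$th cell equal to the derivative of $s\mapsto Q(\theta(s)|\theta(i/m))$ at $s=i/m$. Put $g=f(1)-f(0)$.

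**Decision.** If $g>0$, audit $F(s)=\ell(\theta(s))$ with direct checks and $w=g/(13\lambda)$. Return $\theta'$ if the audit is run and passes, and $\theta_0$ otherwise.

The iteration uses at most $3m$ E-steps, since the cells are inspected with E-steps already performed. By Theorem 1(a), a downhill proposal is accepted with probability at most $\exp\{-g/(13w)\}=\delta$. The iteration is therefore $\delta$-stable for every $m$, and it remains so if (2.4) is replaced by any other accelerator.

### 2.3. Limits on the speed of stable algorithms

To obtain lower bounds, we construct a second model that gives exactly the same E-steps but has a different likelihood. We begin by showing that Kullback–Leibler divergences can be prescribed freely.

**Lemma 1.** *Let $D_{ij}>0$ be given for $i\ne j$ in $\{1,\ldots,n\}$. For all small $\eta>0$ there are positive probability vectors $\tilde q_1,\ldots,\tilde q_n$ on $\{0,\ldots,n\}$ with ${\rm KL}(\tilde q_i\|\tilde q_j)=D_{ij}$, such that the matrix $(\tilde q_i(z)/\eta)_{i,z\ge1}$ tends to the identity as $\eta\to0$. In particular, the vectors are linearly independent.*

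**Proof.** For $x$ in the box $D_{ij}/2\le x_{ij}\le2D_{ij}$, put $\tilde q_j(j)=\eta$ and $\tilde q_j(i)=\eta\exp(-x_{ij}/\eta)$ for $i\notin\{0,j\}$. Place the remaining mass at $0$. In ${\rm KL}(\tilde q_i\|\tilde q_j)$, the term for state $i$ equals $x_{ij}$. The sum $\epsilon_{ij}(x)$ of the other terms is continuous in $x$ and tends to zero, uniformly on the box, as $\eta\to0$. For small $\eta$, the mapping $x\mapsto(D_{ij}-\epsilon_{ij}(x))$ therefore takes the box into itself. Brouwer's theorem gives a fixed point. ∎

**Lemma 2.** *Consider any model, a finite set $\mathcal S\subset\Theta$, and a function $\phi$ on $\mathcal S$. Suppose that $\phi(\theta')=\phi(\theta)$ when $q_{\theta'}=q_\theta$, and that $\phi(\theta')-\phi(\theta)<D(\theta,\theta')$ otherwise. Then there is a model with the same E-steps at all points of $\mathcal S$ whose loglikelihood on $\mathcal S$ is $\ell-\phi$.*

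**Proof.** Choose $\theta_1,\ldots,\theta_n\in\mathcal S$ to represent the distinct conditional distributions. Apply Lemma 1 with $D_{ij}=D(\theta_i,\theta_j)-\phi(\theta_j)+\phi(\theta_i)$. For $\theta\in\mathcal S$ with $q_\theta=q_{\theta_j}$, define $\xi_z(\theta)=\ell(\theta)-\phi(\theta)+\log\tilde q_j(z)$. By (2.1), there are constants $k_i$ such that

$$
\sum_z\tilde q_i(z)\xi_z(\theta)=Q(\theta|\theta_i)+k_i,\qquad i=1,\ldots,n, \tag{2.5}
$$

for all $\theta\in\mathcal S$. Since the $\tilde q_i$ are linearly independent, (2.5) can also be solved at every other $\theta$. Explicitly, interpolate $\xi$ smoothly from $\mathcal S$, and correct it by applying a right inverse of the matrix $(\tilde q_i(z))$ to the residual in (2.5). The correction vanishes on $\mathcal S$, and the resulting $\xi$ is as smooth as the functions $Q(\cdot|\theta_i)$.

Now set $\tilde p(Y_{\rm obs},z|\theta)=\exp\xi_z(\theta)$. Any positive functions arise in this way from a joint density. For example, give $z$ probabilities proportional to them, and let the observation be an independent normal variable centered at its observed value, with peak density equal to their sum. The new model has the required loglikelihood on $\mathcal S$, and (2.5) gives its E-steps there. ∎

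The next lemma locates regions that a randomized algorithm is likely to miss. For $\gamma>0$, put

$$
\nu(\gamma)=\min\{\gamma/32,\ \sqrt{\gamma\lambda/26}\}.
$$

**Lemma 3.** *Cut an interval into $4m$ equal open windows, where $m<\nu(\gamma)$. Suppose that a random set of points has at most $m$ members on an event $E$ of probability at least $1/2$. Then there is a fixed collection $U$ of more than $32m^2/\gamma$ windows such that*

$$
\Pr(E\text{ occurs and no point lies in a window of }U)\ge\tfrac13\exp(-13m^2/\gamma)>\delta.
$$

**Proof.** The integer $k=\lfloor32m^2/\gamma\rfloor+1$ is at most $m$. On $E$, at least $3m$ windows are empty, so $k$ windows sampled without replacement are all empty with probability at least $(2/3)^k$. Some fixed choice therefore gives probability at least $\frac12(2/3)^k\ge\frac13\exp(-13m^2/\gamma)$. This exceeds $\sqrt\delta/3\ge\delta$. ∎

Let $d$ be any pseudometric on $\Theta$ with $d^2\le D$. The Hellinger distance $H(q_\theta,q_{\theta'})=\{\int(\sqrt{q_\theta}-\sqrt{q_{\theta'}})^2\}^{1/2}$ is always a valid choice. With conditionally independent groups, one may also take $d^2$ to be the sum of the squared Hellinger distances for the groups. The following result needs no regularity.

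**Theorem 2.** (a) *In any model, if a deterministic $0$-stable algorithm moves from $\theta_0$ to $\theta'$ with $m$ E-steps, then*

$$
\ell(\theta')-\ell(\theta_0)\ge d^2(\theta_0,\theta')/m.
$$

(b) *Suppose that $d(\theta_0,\theta)\ge R$ and $\ell(\theta)-\ell(\theta_0)\le G$ for all $\theta$ in a set $A$, where $R,G>0$. If a $\delta$-stable algorithm, with probability at least $1/2$, returns a point of $A$ after at most $m$ E-steps, then $m\ge\nu(R^2/G)$.*

**Proof.** Write $x(\theta)=d(\theta_0,\theta)$, so that $\{x(\theta')-x(\theta)\}^2\le D(\theta,\theta')$.

For (a), we may assume $R=x(\theta')>0$. Let $0=x_0<\cdots<x_{k-1}$ be the values of $x$ below $R$ at the queried points, and put $x_k=R$. Then $k\le m$. For $0<\epsilon<1$, define

$$
\chi(x_j)=(1-\epsilon)\sum_{i=1}^j(x_i-x_{i-1})^2,
$$

and put $\chi(x)=\chi(R)$ for $x>R$. Lemma 2 applies to $\phi=\chi\circ x$ on the set consisting of the queried points and $\theta'$. The algorithm makes the same move in the new model, so stability gives $\ell(\theta')-\ell(\theta_0)\ge\chi(R)\ge(1-\epsilon)R^2/m$. Let $\epsilon\to0$.

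For (b), suppose that $m<\nu(\gamma)$, where $\gamma=R^2/G$. Apply Lemma 3 to $[0,R]$ and the values of $x$ at the queried points. The windows have length $h=R/(4m)$. Let $\chi(x)$ be $h^2/2$ times the number of windows of $U$ contained in $[0,x]$. Then

$$
\chi(0)=0,\qquad \chi(x)>G\ \text{ for }x\ge R, \tag{2.6}
$$

$$
\chi(x')-\chi(x)\le(x'-x)^2/2\quad\text{whenever $x$ lies in no window of $U$}. \tag{2.7}
$$

Indeed, (2.6) follows from $(32m^2/\gamma)h^2/2=G$. If the left side of (2.7) is $jh^2/2>0$, then $j$ whole windows lie between $x$ and $x'$, so $x'-x\ge jh$.

The successful runs that avoid $U$ have total probability greater than $\delta$. There are countably many runs, so finitely many of them already have total probability greater than $\delta$. Let $\mathcal S$ consist of their queries and outputs. By (2.7), Lemma 2 applies to $\phi=\chi\circ x$. These runs have the same probabilities in the new model, and by (2.6) each lowers its likelihood. This contradicts stability. ∎

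### 2.4. The optimal number of E-steps

**Theorem 3.** *At every regular mode, and for $0\le\delta\le1/9$, the least number $N_\delta$ of E-steps with which a $\delta$-stable algorithm can halve the error satisfies*

$$
N(\kappa)/600\le N_\delta\le20N(\kappa).
$$

*The upper bound is achieved by EM if $\kappa\le\lambda$, and otherwise by audited EM with $m=\lceil6\sqrt{\kappa\lambda}\rceil$. A deterministic $0$-stable algorithm needs at least $(\kappa-1)/6$ E-steps, and EM needs at most $\lceil\kappa\log2\rceil$.*

**Proof.** Put $t=\|\theta_0-\theta^*\|$. Limits are taken as $t\to0$, with the model and $m$ fixed.

*Upper bounds.* The assertions about EM follow from $\rho^m<\exp(-m/\kappa)$. Suppose now that $\kappa>\lambda$, so that $m=\lceil6\sqrt{\kappa\lambda}\rceil\ge14$. By induction, the linearization of (2.4) multiplies an eigenvector with eigenvalue $x=\cos^2\tau$ by

$$
p_m(x)=\frac{\sin(2m+1)\tau}{(2m+1)\sin\tau},\qquad |p_m(x)|\le\min\left\{1,\frac1{(2m+1)\sqrt{1-x}}\right\}. \tag{2.8}
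$$

Since $\sqrt\kappa/(2m+1)<1/10$, we have $\|\theta'-\theta^*\|\le t/10$ for small $t$.

The function $F$ is then concave. By (2.1), the slope of $f$ on a cell equals $F'$ at the right endpoint, so $F-f$ is nondecreasing. Comparing left and right Riemann sums for $F'$ gives

$$
g\ge F(1)-F(0)-\frac{F'(0)-F'(1)}m. \tag{2.9}
$$

Here $F(1)-F(0)\ge0.495t^2+o(t^2)$ and $F'(0)-F'(1)\le1.21t^2+o(t^2)$. Also $I_{\rm mis}\le(\kappa-1)I_{\rm obs}$. For small $t$, it follows that

$$
g\ge0.4t^2,\qquad \frac{\partial^2}{\partial v^2}D(\theta(u),\theta(v))\le1.21\kappa t^2\le4\kappa g\quad\text{for }u,v\in[0,1]. \tag{2.10}
$$

Since $D$ and its first derivatives vanish on the diagonal, we can take $V=4\kappa g$ in Theorem 1(b). The condition there reduces to $m^2\ge26\kappa\lambda$, which holds. The proposal is therefore accepted, after at most $3m\le20\sqrt{\kappa\lambda}$ E-steps.

*Lower bounds.* Choose $v$ with $\|v\|=1$ and $I_{\rm mis}v=(\kappa-1)I_{\rm obs}v$. Then $y^\top I_{\rm mis}y\ge(\kappa-1)(v^\top I_{\rm obs}y)^2$ for every $y$. Start at $\theta_0=\theta^*+tv$. Uniformly over $\theta=\theta^*+tu$ with $\|u\|\le1/2$,

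$$
H^2(q_{\theta_0},q_\theta)\ge\frac{(\kappa-1)(1-\|u\|)^2}4\,t^2+o(t^2),\qquad \ell(\theta)-\ell(\theta_0)=\frac{1-\|u\|^2}2\,t^2+o(t^2). \tag{2.11}
$$

The ratio of these two quantities is at least $(\kappa-1)/6+o(1)$, so Theorem 2(a) gives the deterministic bound. If $\kappa\ge2$, Theorem 2(b) applies with $R^2/G\ge(\kappa-1)/8+o(1)\ge\kappa/17$, and $\nu(\kappa/17)\ge N(\kappa)/600$. If $\kappa<2$, use $N_\delta\ge1$. ∎

## 3. Nested Algorithms

### 3.1. Optimal numbers of outer and inner steps

Following van Dyk (2000), split the latent variable as $z=(z_1,z_2)$. In this subsection $q_\theta$ denotes $p(z_1|Y_{\rm obs},\theta)$ and $\pi_\theta$ denotes $p(z_2|z_1,Y_{\rm obs},\theta)$. Let $Q_{21}(\theta|a,b)$ be the expectation of $\log p(Y_{\rm obs},z|\theta)$ under $q_b\pi_a$, assumed finite. Up to a term free of $\theta$,

$$
Q_{21}(\theta|a,b)=\ell(\theta)-D_1(b,\theta)-D_{21}(a,\theta|b), \tag{3.1}
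$$

where $D_1(b,\theta)={\rm KL}(q_b\|q_\theta)$ and $D_{21}(a,\theta|b)=\int{\rm KL}(\pi_a\|\pi_\theta)\,dq_b$.

A *cycle at $(a,b)$* supplies $Q_{21}(\cdot|a,b)-Q_{21}(a|a,b)$. Each new value of $b$ also requires an *outer E-step*, which is the expensive operation. Algorithms now see the model only through cycles, beginning with one at $(\theta_0,\theta_0)$, and stability refers to all models with this two-part structure. Write $M(a,b)=\arg\max Q_{21}(\cdot|a,b)$. An iteration of nested EM starts from $a=b$ and applies $a\mapsto M(a,b)$ a total of $K$ times. It is $0$-stable, since by (3.1) no cycle lowers $\ell-D_1(b,\cdot)$; this is Theorem 1 of van Dyk (2000).

We call $\theta^*$ regular if conditions 1 and 2 hold for both augmentations, $D_1$ and $D_{21}$ are jointly twice continuously differentiable when all arguments are near $\theta^*$, and $M(a,b)$ is defined near and continuous at $(\theta^*,\theta^*)$, with value $\theta^*$. Let $I_1\le I_2$ be the augmented information matrices for $z_1$ and $(z_1,z_2)$, and let $\kappa_1\le\kappa_2$ be the corresponding values of $\kappa$. We say that the conditional distributions *identify the parameter* if $D_1(b,\theta)>0$ for $b\ne\theta$ and $D_{21}(a,\theta|b)>0$ for $a\ne\theta$.

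Take $\theta^*$ as the origin. Linearizing the M-step in (3.1) gives $M(a,b)\approx I_2^{-1}\{(I_2-I_1)a+(I_1-I_{\rm obs})b\}$. For fixed $b$, this has matrix rate $I-I_2^{-1}I_1$ and fixed point $(I-I_1^{-1}I_{\rm obs})b$. An inner iteration that starts at $b$ and has error polynomial $P$ thus defines an outer mapping with derivative

$$
I-BI_{\rm obs},\qquad B=\{I-P(I-I_2^{-1}I_1)\}I_1^{-1}. \tag{3.2}
$$

For $P(x)=x^K$, this is the transpose of the rate matrix in Theorem 3 of van Dyk (2000). Choose coordinates in which $I_2$ is the identity and $I_1$ is diagonal, with entries $y\in(0,1]$. Then $B$ is diagonal with entries $\{1-P(1-y)\}/y$. The inequalities

$$
\frac{Ky}{1+Ky}\le1-(1-y)^K\le\min(1,Ky)
$$

show that $B^{-1}$ is at least each of $I_1$ and $I_2/K$, and at most their sum. Thus (3.2) is self-adjoint for $\|\cdot\|$ with nonnegative eigenvalues, and the rate $\rho_K$ of nested EM satisfies

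$$
\max(\kappa_1,\kappa_2/K)\le\frac1{1-\rho_K}\le\kappa_1+\kappa_2/K. \tag{3.3}
$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following hold at every regular mode, for $0\le\delta\le1/9$.*

(a) *Some $\delta$-stable algorithm halves the error with at most $CN(\kappa_1)$ outer E-steps and at most $CN(\kappa_2)$ cycles. When $\delta=0$, nested EM with $K=\lceil\kappa_2/\kappa_1\rceil$ does so.*

(b) *Suppose that the conditional distributions identify the parameter. If a $\delta$-stable algorithm halves the error with $m_1$ outer E-steps and $m_2$ cycles, then $m_1\ge cN(\kappa_1)$ and $m_2\ge cN(\kappa_2)$.*

**Proof of (a).** If $\kappa_2\le\lambda$, use nested EM with the stated $K$. By (3.3), $\lceil2\kappa_1\rceil$ iterations suffice, and they contain at most $6\kappa_2$ cycles. Suppose henceforth that $\kappa_2>\lambda$, and put

$$
m=\lceil30N(\kappa_1)\rceil,\qquad K=\lceil N(\kappa_2)/N(\kappa_1)\rceil.
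$$

Then $m\ge30\sqrt{\kappa_1}$ and $30\sqrt{\kappa_2\lambda}\le mK\le62N(\kappa_2)$. We nest both the proposal and the audit.

*The proposal.* For fixed $b$, apply $K$ steps of (2.4) to $M(\cdot,b)$, starting at $b$, and average the result with $b$. This gives (3.2) with $P=(1+p_K)/2$. Put $y=\sin^2\tau$, with $0<\tau\le\pi/2$. If $K^2y\ge1$, then $|p_K(1-y)|\le1/2$ by (2.8). Otherwise $K\tau\le\pi/2$, and

$$
1-p_K(1-y)=\frac4{2K+1}\sum_{j=1}^K\sin^2j\tau\ge\frac{8K^2y}{3\pi^2}\ge\frac{K^2y}4.
$$

Hence $\min(1,K^2y)/8\le1-P(1-y)\le1$, and so $I_1\le B^{-1}\le8(I_1+I_2/K^2)$. Obtain $\theta'$ by applying $m$ steps of (2.4) to this outer mapping. By (2.8), the linearized error is multiplied by at most $\{8(\kappa_1+\kappa_2/K^2)\}^{1/2}/(2m)\le1/15$.

Form $f$ and $g$ as before, using cycles with $a=b$, and reject the proposal if $g\le0$. Near the mode, the argument for (2.10) shows that $g>0$ and that $F-f$ is nondecreasing. It also shows that the second derivatives along the segment of $D_1(b,\cdot)$ and $D_{21}(a,\cdot|b)$, for $a$ and $b$ on the segment, are at most $4\kappa_1g$ and $4\kappa_2g$.

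*The inner audit.* Let $J=[u,v]$ lie in a cell, and define $F_u(s)=F(s)-D_1(\theta(u),\theta(s))$. By (3.1), cycles with $b=\theta(u)$ give direct checks for $F_u$. Audit $F_u$ on $J$ with $K$ cells, tolerance $r/13$, and the linear forecast whose increment is $f(J)-\alpha$. This takes one outer E-step and $2K$ cycles. Since $F_u(J)\le F(J)$, Theorem 1(a) shows that in every model it is a check of the claim $F(J)\ge f(J)-\alpha$ at resolution $r$.

Near the mode, $F_u'\ge F'-4\kappa_1g|J|$ on $J$. By Theorem 1(b), the check always passes if

$$
4\kappa_1g|J|^2\le\alpha\qquad\text{and}\qquad26\kappa_2g|J|^2/K^2\le r. \tag{3.4}
$$

*The outer audit.* If $\kappa_1>\lambda$, audit $F$ with $m$ cells and $w=g/(13\lambda)$, using the checks just constructed. This is $\delta$-stable by Theorem 1(a). At depth $j$ we have $|J|=2^{-j}/m$ and $\alpha=r=4^{-j}w$. Thus (3.4) becomes $m^2\ge52\kappa_1\lambda$ and $(mK)^2\ge338\kappa_2\lambda$, and both hold.

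If $\kappa_1\le\lambda$, check only the $m$ cells, with $\alpha=g/(2m)$ and $r=g/(2\lambda)$. By independence, a downhill proposal passes with probability at most $\exp\{-(g-m\alpha)/r\}=\delta$. Now (3.4) becomes $m\ge8\kappa_1$ and $(mK)^2\ge52\kappa_2\lambda$, and again both hold.

In either case we use at most $3m$ outer E-steps and $6mK$ cycles. ∎

**Proof of (b).** We first extend Lemma 2. On a finite set $\mathcal S$, prescribe $\tilde\ell(\theta)$, $\tilde D_1(b,\theta)$ and $\tilde D_{21}(a,\theta|b)$. Suppose that the last two vanish when $\theta=b$ and $\theta=a$, respectively, and are positive otherwise. Suppose also that for each queried pair $(a,b)\in\mathcal S^2$,

$$
\tilde\ell(\theta)-\tilde D_1(b,\theta)-\tilde D_{21}(a,\theta|b)-Q_{21}(\theta|a,b)\quad\text{is constant over }\theta\in\mathcal S. \tag{3.5}
$$

We claim that some model has loglikelihood $\tilde\ell$ on $\mathcal S$ and gives the same cycles at the queried pairs.

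Lemma 1 provides distributions $\tilde q_b$ on $\{0\}\cup\mathcal S$, where $0$ is an extra state, with divergences $\tilde D_1$. For small $\eta$, the equations

$$
\sum_{z_1\in\mathcal S}\tilde q_b(z_1)E_{z_1}(a,\theta)=\tilde D_{21}(a,\theta|b),\qquad b\in\mathcal S,
$$

have positive solutions for $a\ne\theta$, because their matrix is $\eta\{I+o(1)\}$. For each $z_1\in\mathcal S$, Lemma 1 provides linearly independent distributions $\tilde\pi_a(\cdot|z_1)$ with divergences $E_{z_1}$. Take $\tilde\pi_a(\cdot|0)$ to be uniform. Then

$$
{\rm KL}(\tilde q_b\tilde\pi_a\|\tilde q_\theta\tilde\pi_\theta)=\tilde D_1(b,\theta)+\tilde D_{21}(a,\theta|b).
$$

The vectors $\tilde q_b\tilde\pi_a$ are linearly independent. Indeed, a vanishing combination with coefficients $\zeta_{ab}$ forces $\sum_b\zeta_{ab}\tilde q_b(z_1)=0$ for all $a,z_1\in\mathcal S$, and hence $\zeta=0$. Define $\xi(\theta)=\tilde\ell(\theta)+\log(\tilde q_\theta\tilde\pi_\theta)$ on $\mathcal S$. By (3.5), the analog of (2.5), with one equation for each queried pair, holds on $\mathcal S$. It extends to $\Theta$ as in Lemma 2, and this proves the claim.

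Both bounds now follow the proofs of Theorems 2(b) and 3. If the relevant count is too small, Lemma 3 and (2.11), for the relevant augmentation, give a function $\chi$ satisfying (2.6) and (2.7). They also give finitely many successful runs, of total probability greater than $\delta$, whose queries avoid $U$. Let $\mathcal S$ contain all parameter values in these runs, and call a pair queried if any of them uses it. It remains to specify the distance $x$ and to construct a model in which these runs go downhill.

*Outer E-steps.* Let $x(\theta)=H(q_{\theta_0},q_\theta)$, and apply Lemma 3 to the at most $m_1$ values $x(b)$ in a run. Put $\phi=\chi\circ x$, $\tilde\ell=\ell-\phi$ and $\tilde D_{21}=D_{21}$. For each $b$ used in an outer E-step, put

$$
\tilde D_1(b,\theta)=D_1(b,\theta)-\phi(\theta)+\phi(b),
$$

and leave the other values of $D_1$ unchanged. Positivity follows from (2.7), and (3.5) follows from (3.1). By (2.6), the runs go downhill in the new model. Thus $m_1\ge\nu(\kappa_1/17)$ when $\kappa_1\ge2$.

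*Cycles.* At the price of doubling $m_2$, assume that $(b,b)$ is queried whenever $(a,b)$ is. Apply Lemma 3 to the values $x(a,b)=H(q_{\theta_0}\pi_{\theta_0},q_b\pi_a)$, and put $\phi(\theta)=\chi(x(\theta,\theta))$. For queried $(a,b)$, define $\psi_b(a)=\chi(x(a,b))$. By (2.7) and $H^2\le{\rm KL}$, for all $\theta\in\mathcal S$,

$$
\chi(x(\theta,b))-\psi_b(a)\le\tfrac12D_{21}(a,\theta|b),\qquad \phi(\theta)-\psi_b(a)\le\tfrac12\{D_1(b,\theta)+D_{21}(a,\theta|b)\}. \tag{3.6}
$$

If $b$ is used in an outer E-step but $(\theta,b)$ is not queried, the second inequality allows us to choose $\psi_b(\theta)$ with

$$
\phi(\theta)-D_1(b,\theta)<\psi_b(\theta)<\min_{a:\,(a,b)\ {\rm queried}}\{\psi_b(a)+D_{21}(a,\theta|b)\}.
$$

Put $\tilde\ell=\ell-\phi$ and, for queried $(a,b)$,

$$
\tilde D_1(b,\theta)=D_1(b,\theta)+\psi_b(\theta)-\phi(\theta),\qquad \tilde D_{21}(a,\theta|b)=D_{21}(a,\theta|b)-\psi_b(\theta)+\psi_b(a).
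$$

Leave all other values unchanged. These quantities vanish at $\theta=b$ and $\theta=a$, respectively. They are otherwise positive, by (3.6) if $(\theta,b)$ is queried (take $a=\theta$ in the second inequality for $\tilde D_1$), and by the choice of $\psi_b(\theta)$ if it is not. Condition (3.5) follows from (3.1), and the runs again go downhill. Thus $2m_2\ge\nu(\kappa_2/17)$ when $\kappa_2\ge2$.

If $\kappa_i<2$, the bound follows from $m_i\ge1$. ∎

### 3.2. Choosing $K$, $m$ and the Monte-Carlo sample sizes

Suppose that an outer E-step costs $c_1>0$ and a cycle costs $c_2>0$. Van Dyk (2000) recommends a moderate $K$, larger when the inner algorithm is slow. The next result shows that, up to a constant factor, no convergence rate need be known.

**Corollary 1.** *Under the conditions of Theorem 4(b), nested EM with $K=\lceil c_1/c_2\rceil$ halves the error at cost at most $6(c_1\kappa_1+c_2\kappa_2)$. No $0$-stable algorithm based on cycles improves on this by more than an absolute constant factor.*

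**Proof.** By (3.3), at most $2(\kappa_1+\kappa_2/K)$ iterations suffice. Each costs $c_1+Kc_2\le\min(2c_1+c_2,\,2Kc_2)$, and $\kappa_1\le\kappa_2$. Conversely, Theorem 4(b) requires a budget of at least $c\max(c_1\kappa_1,c_2\kappa_2)$. ∎

In words, one should spend about as long on the cycles of an iteration as on its outer E-step.

In audited EM, a poor choice of $m$ affects only speed. If $\kappa$ is unknown, one can use $m=2^j$ and failure probability $\delta/\{j(j+1)\}$ at iteration $j$. The whole sequence is then monotone with probability at least $1-\delta$ in every model. The upper bound argument of Theorem 3 applies at any fixed $j$ with $m\ge14$ and $m^2\ge36\kappa\log\{j(j+1)/\delta\}$.

The stability of the audit also extends to Monte-Carlo E-steps with independent exact draws. To check $F([u,v])\ge y$, take $L$ fresh draws of $z$ from $p(\cdot|Y_{\rm obs},\theta(u))$. Pass if the average of

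$$
\log\{p(Y_{\rm obs},z|\theta(v))/p(Y_{\rm obs},z|\theta(u))\}
$$

is at least $y$. The ratio has mean $\exp F([u,v])$, so Markov's inequality, applied to the product of the ratios, shows that this is a check at resolution $1/L$. (Grosse, Ghahramani and Adams (2015) use the same inequality to bound marginal likelihoods.) No further moment condition is needed.

Given any proposal and any forecast with gain $g>0$, take $w=g/(26\lambda)$. Let $\bar\jmath$ be the least nonnegative integer with $2^{\bar\jmath}\ge m/(6\lambda)$. Use $\lceil4^j/w\rceil$ draws at a node of depth $j\le\bar\jmath$, and pass deeper nodes. Since $2^{1-\bar\jmath}mw\le g/2$, Theorem 1(a) shows that a downhill proposal is accepted with probability at most $\delta$. The expected number of draws is at most

$$
m(2+2^{\bar\jmath+1}/w)\le2m+(52\lambda m+18m^2)/g.
$$

These sample sizes guarantee stability only. Larger ones may be needed before good proposals are likely to pass.

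## 4. Examples

We give two examples that do not require the starting value to approach the mode.

### 4.1. Hierarchical probit model

In the model studied by van Dyk (2000), we observe the signs of independent vectors $\omega_i\sim N(X_i\mu,I+X_iTX_i^\top)$. The likelihood is a product of normal orthant probabilities. Suppose that $T$ is known, and take $\theta=\mu$ and $z=\omega$. Then $Q(\cdot|\theta)$ is quadratic with a constant Hessian, and $\ell$ is concave because marginals of log-concave functions are log-concave (Prékopa (1973)).

More generally, suppose that $\Theta=\mathbb R^p$, that $Q(\cdot|\theta)$ has a constant negative definite Hessian $-I_{\rm aug}$, and that $\ell$ is concave and differentiable with maximizer $\theta^*$. Write $|x|^2=x^\top I_{\rm aug}x$. Given $\theta_0$, let $\bar\kappa$ satisfy

$$
\ell(\theta^*)-\ell(\theta)\ge|\theta-\theta^*|^2/(2\bar\kappa)\quad\text{whenever }\ell(\theta)\ge\ell(\theta_0). \tag{4.1}
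$$

If the observed information at $\theta^*$ is positive definite, the level set is compact and a finite $\bar\kappa$ exists.

Here $M(\theta)=\theta+I_{\rm aug}^{-1}\nabla\ell(\theta)$ is a gradient step. By (2.1) and concavity,

$$
0\le D(\theta,\theta')\le|\theta'-\theta|^2/2,
$$

and $\ell$ has a $1$-Lipschitz gradient with respect to $|\cdot|$. We replace (2.4) by Nesterov's accelerated gradient method, which applies $M$ once per step. After $m$ steps it satisfies

$$
\ell(\theta^*)-\ell(\theta')\le2|\theta_0-\theta^*|^2/(m+1)^2 \tag{4.2}
$$

(Beck and Teboulle (2009, Theorem 4.4)).

**Theorem 5.** *Let $0<\delta\le1/9$. Run $n$ iterations of this version of audited EM, each with failure probability $\delta/n$ and $m=\lceil11\sqrt{\bar\kappa\log(n/\delta)}\rceil$. In every model, the likelihoods of the iterates are nondecreasing with probability at least $1-\delta$. Under the assumptions of this subsection, including (4.1), the final value of $\ell(\theta^*)-\ell(\theta)$ is always at most $4^{-n}$ times its initial value. At most $3mn$ E-steps are used.*

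**Proof.** The first assertion is a union bound. For the second, consider an iteration starting at a point $\theta_0$ of the level set, with $G=\ell(\theta^*)-\ell(\theta_0)>0$. By (4.1) and (4.2), the gap at $\theta'$ is at most $4\bar\kappa G/m^2\le G/4$. Applying (4.1) at both points gives $|\theta'-\theta_0|\le\frac32\sqrt{2\bar\kappa G}$.

An EM step gains at least half the squared dual norm of the gradient. That norm is therefore at most $\sqrt{2G}$ at $\theta_0$ and at most $\frac12\sqrt{2G}$ at $\theta'$. Hence $F'(0)-F'(1)\le4.5\sqrt{\bar\kappa}\,G$, and (2.9) gives $g\ge G/4$.

Since $F$ is concave, $F-f$ is nondecreasing. We may take $V=|\theta'-\theta_0|^2\le18\bar\kappa g$ in Theorem 1(b). Its condition holds because $m^2\ge117\bar\kappa\log(n/\delta)$. The proposal is thus accepted, and the result follows by induction. ∎

### 4.2. Normal mean with a Monte-Carlo E-step

The alternative models in Lemma 2 change the complete-data distribution. One might hope to escape the lower bound by knowing that distribution, and by estimating likelihood ratios through importance or bridge sampling (Meng and Wong (1996), van Dyk (2000)). The following example shows that in large samples this can fail.

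Let the complete-data sufficient statistic be $X\sim N(\theta,1/n)$, and suppose that this is known. Given $X=x$, the observed event has probability $h(x)\in(0,1]$. An algorithm learns about $h$ only by requesting independent draws of $X$ from $p(x|Y_{\rm obs},\theta)\propto h(x)\exp\{-n(x-\theta)^2/2\}$, at adaptively chosen values of $\theta$. Complete-data likelihood ratios are known functions of $X$, so importance and bridge sampling are available.

Fix $\kappa>1$ and put $\rho=1-1/\kappa$. For $h_0(x)=\exp[-nx^2/\{2(\kappa-1)\}]$, the draws are $N(\rho\theta,\rho/n)$, the loglikelihood is $-n\theta^2/(2\kappa)$ up to a constant, and EM has rate $\rho$.

**Theorem 6.** *Fix $0\le\delta\le1/9$ and a positive integer $m<\nu((\kappa-1)/16)$, and let $\log L_n=o(n)$. For all large $n$, no algorithm that takes at most $L_n$ draws, at no more than $m$ parameter values, has both of the following properties:*

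(i) *it is $\delta$-stable for every $h$;*

(ii) *when $h=h_0$, it moves from $\theta_0=-1$ into $[-1/2,1/2]$ with probability at least $1/2$.*

**Proof.** Assume (ii). Apply Lemma 3 to the interval $[-1,-1/2]$ and the queried values of $\theta$, with $\gamma=(\kappa-1)/16$. We obtain $k>512m^2/(\kappa-1)$ windows of length $1/(8m)$. The probability of succeeding while avoiding them exceeds $\delta$ by a margin that does not depend on $n$.

Put $\beta=n\rho/(1024m^2)$. Let $S(x)$ be the step function that starts at one and is multiplied by $e^{-\beta}$ at $\rho$ times the midpoint of each chosen window. Consider the alternative $\tilde h=h_0S$.

If $\theta$ is outside the chosen windows, the $j$th jump on either side of $\rho\theta$ is at distance at least $j\rho/(16m)$. A variable $X\sim N(\rho\theta,\rho/n)$ falls beyond that jump with probability at most $\exp(-2\beta j^2)$. For $\beta\ge1$, therefore,

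$$
{\rm E}\left|\frac{S(X)}{S(\rho\theta)}-1\right|\le2\sum_{j\ge1}e^{\beta j-2\beta j^2}\le4e^{-\beta}.
$$

At such $\theta$, the distributions of a draw under $h_0$ and $\tilde h$ are consequently within $4e^{-\beta}$ in total variation. Moreover, $\tilde\ell(\theta)=\ell(\theta)+\log S(\rho\theta)+o(1)$ uniformly over these $\theta$.

Coupling the draws shows that the probability of a successful run avoiding the windows is smaller under $\tilde h$ by at most $4L_ne^{-\beta}=o(1)$. It thus exceeds $\delta$ for large $n$. But for $\theta\in[-1/2,1/2]$,

$$
\tilde\ell(\theta)-\tilde\ell(-1)\le n/(2\kappa)-k\beta+o(1).
$$

The right side tends to $-\infty$ by the choice of $k$, so (i) fails. ∎

Thus, in this example, draws are required at a number of distinct parameter values of order at least $N(\kappa)$, for any subexponential Monte-Carlo sample size.

## 5. Discussion

The fraction of missing information is usually regarded as the rate of one algorithm. Theorem 3 shows that it also determines the least cost of vouching for a move from E-steps alone. This cost is present even for a scalar parameter, where locating the mode is easy. When no failure is tolerated, EM and nested EM pay it to within a constant factor. When a small probability of failure is tolerated, the cost falls to the square-root order familiar from unsafeguarded momentum methods. Since the direct checks use only a minorizing function, the audit also applies to other minorization–maximization algorithms.

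The results have limits. The lower bounds do not cover algorithms that evaluate the likelihood, change the augmentation, or rely on analytic bounds for a restricted class of models. They concern one guaranteed move, so an algorithm that vouches only for its final output need not pay at every halving. Theorems 3 and 4 are local, with neighborhoods that depend on the model. We have not optimized the constants, and the stated bound for audited EM improves on EM only when $\kappa$ is large. Finally, the Monte-Carlo guarantee in Section 3.2 assumes independent exact draws, and we have not extended it to the output of a Gibbs sampler.

## References

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2**, 183-202.

Caffo, B. S., Jank, W. and Jones, G. L. (2005). Ascent-based Monte Carlo expectation-maximization. *J. Roy. Statist. Soc. Ser. B* **67**, 235-251.

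Chewi, S., Bubeck, S. and Salim, A. (2023). On the complexity of finding stationary points of smooth functions in one dimension. In *Algorithmic Learning Theory*. arXiv:2209.07513.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. Roy. Statist. Soc. Ser. B* **39**, 1-38.

Dragomir, R.-A., Taylor, A. B., d'Aspremont, A. and Bolte, J. (2022). Optimal complexity and certification of Bregman first-order methods. *Math. Program.* **194**, 41-83.

Ergün, F., Kannan, S., Kumar, S. R., Rubinfeld, R. and Viswanathan, M. (2000). Spot-checkers. *J. Comput. System Sci.* **60**, 717-751.

Grosse, R. B., Ghahramani, Z. and Adams, R. P. (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.

Jamshidian, M. and Jennrich, R. I. (1997). Acceleration of the EM algorithm by using quasi-Newton methods. *J. Roy. Statist. Soc. Ser. B* **59**, 569-587.

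Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A. and Scutari, G. (2022). Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136.

Lan, G. (2016). Gradient sliding for composite optimization. *Math. Program.* **159**, 201-235.

Liu, C., Rubin, D. B. and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika* **85**, 755-770.

Lottes, J. (2023). Optimal polynomial smoothers for multigrid V-cycles. *Numer. Linear Algebra Appl.* **30**, e2518.

Meng, X. L. and van Dyk, D. A. (1997). The EM algorithm – an old folk song sung to a fast new tune (with discussion). *J. Roy. Statist. Soc. Ser. B* **59**, 511-567.

Meng, X. L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* **6**, 831-860.

Nulton, J., Salamon, P., Andresen, B. and Anmin, Q. (1985). Quasistatic processes as step equilibrations. *J. Chem. Phys.* **83**, 334-338.

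Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335-343.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026-1043.

van Dyk, D. A. (2000). Nesting EM algorithms for computational efficiency. *Statist. Sinica* **10**, 203-225.

Varadhan, R. and Roland, C. (2008). Simple and globally convergent methods for accelerating the convergence of any EM algorithm. *Scand. J. Statist.* **35**, 335-353.

Wang, Q. (2026). Expectation-maximization as a spectrally governed relaxation flow. arXiv:2605.07818.

Zhou, H., Alexander, D. and Lange, K. (2011). A quasi-Newton acceleration for high-dimensional optimization algorithms. *Statist. Comput.* **21**, 261-273.
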